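# Periodic Stale Representation Synchronization in Linear GCNs: A Sharp Safe Region and Every Finite Convergence Pattern Outside It

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training of Graph Neural Networks (GNNs) saves communication by reusing stale representations of out-of-subgraph neighbors. DIGEST refreshes them every $N$ epochs, and $N$ is tuned on the understanding that more frequent synchronization helps optimization. We determine how far convergence guarantees for this method can go for two-layer linear graph convolutional networks (GCNs) with a fixed output layer, squared loss and realizable labels. We assume that the local curvature lies in $[\mu,1]$, with $0<\mu<1$, and that cut edges carry less than a fraction $\delta<1$ of any change in the predictions. The full-graph loss is then strongly convex.

We compute the exact worst-case rate for every learning rate below one, every period, and every push-to-pull lag of at most one period. This gives the exact *safe region*, where all instances converge. Our main result shows that different settings behave independently. On any finite grid of settings with staleness, a single instance attains any prescribed rates from the cut-free rate up to, but excluding, the worst case. At a fixed learning rate, with DIGEST's timing and for all but one value of $\delta$, a set of periods is the convergence set of some instance if and only if it contains the safe periods and is finite or cofinite. In particular, any unsafe period can be the only one at which training diverges.

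## 1 Introduction

When a graph is too large for one device, GNN training splits it into subgraphs and must then deal with the edges between them. Dropping these edges loses information, while exchanging fresh representations across them is expensive. Many systems therefore reuse *stale* representations [1, 2, 3]. DIGEST, due to Chai, Bai, Zhao and Cheng [1], averages the model weights in every epoch but exchanges representations only once every $N$ epochs. Its authors present $N$ as a trade-off between training quality and communication, and choose it by a sweep. Their convergence theorem for synchronous training covers representations that are one iteration old.

Existing results on longer periods fall into two groups. "*Perturbation-based*" analyses treat staleness as an error in the gradient [1, 3, 4, 5, 6]. They give sufficient conditions, with error bounds that worsen as staleness grows. "*Dynamics-based*" analyses study the iteration itself, mainly for target networks in reinforcement learning, which also freeze part of a prediction periodically. Fellows et al. [7] show that a longer period can stabilize training, and Asadi et al. [8] give a condition under which all periods converge. Closest to our question, Wu, Greenwald and Parr [9] give convergence criteria for linear models and show that convergence at period one and convergence at infinite period do not imply each other. In a different model, randomly switched linear systems, Lawley, Mattingly and Reed [10] obtain arbitrarily many changes of stability as the switching rate varies.

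These results leave two questions. Which periods can a guarantee cover? And beyond those periods, what does success or failure at one period imply about another? We answer both for linear GCNs with a fixed output layer, squared loss and realizable labels, under Assumption 1 below. The counterexamples also limit any guarantee for a larger class that contains these networks. To our knowledge, the possible sets of convergent periods have not been classified before, for stale representations or for target networks. Our contributions are as follows.

- **Determining the exact worst-case rate and safe region.** Theorem 1 gives both, for the timing of DIGEST and for other lags. Its upper bound is a small-gain argument of the kind used in robust control [11, 12].
- **Constructing one instance with any prescribed rates on a finite grid.** Between the cut-free rate and the worst case, the rates of different settings with staleness can be chosen independently (Theorem 2). The statement is in the spirit of the theorem of Greenbaum, Pták and Strakoš on convergence curves of GMRES [13].
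- **Classifying the sets of convergent periods.** At a fixed learning rate, apart from one value of $\delta$, they are exactly the finite or cofinite sets containing the safe periods (Theorem 3). If the learning rate is also rational, any allowed pattern on the first $n$ periods needs only $\mathcal O(n^3\log n)$ weights.

## 2 Background and Problem Formulation

**Graph Neural Networks.** Let $P$ be the symmetrically normalized adjacency matrix, with self-loops, of an unweighted undirected graph [14], and let $X$ be the feature matrix. The network has weights $w\in\mathbb R^d$, hidden representations $PXw$, and predictions $P(PXw)$. Its output weight is fixed at one. We use the squared loss on a set of training nodes whose labels are fitted exactly by some $w^*$. We measure all weights from $w^*$, so the optimum is $0$.

**Distributed Training for GNNs.** A partition splits $P$ into an in-subgraph part $P_{in}$ and an out-of-subgraph part $P_{out}$. Averaging first within subgraphs and then across them gives each training node $v$ a weight $\omega_v>0$. Define $U$ and $V$ by their rows

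$$U_v=\sqrt{\omega_v}\,(P_{in}PX)_v,\qquad V_v=\sqrt{\omega_v}\,(P_{out}PX)_v,$$

and put $A=U+V$ and $H=U^\top U$. We call $(U,V)$ an *instance*. The full-graph loss is $\mathcal L(w)=\frac12\|Aw\|^2$. If the pulled representations were computed with weights $\tilde w$, the average local loss is $\frac12\|Uw+V\tilde w\|^2$.

A *configuration* $c=(\eta,N,\ell)$ consists of a learning rate $\eta\in(0,1)$, a period $N\ge1$, and a lag $\ell\in\{0,\dots,N\}$ between a push and the corresponding pull. One local gradient step followed by weight averaging gives

$$w_{t+1}=w_t-\eta\,U^\top(Uw_t+V\tilde w_k),\qquad k=\lfloor t/N\rfloor,\quad \tilde w_k=w_{\max\{kN-\ell,\,0\}}. \tag{1}$$

Algorithm 1 of [1] pushes in epochs congruent to $1$ modulo $N$ and pulls in epochs congruent to $0$. For $N=1$ it pulls before it pushes. Apart from start-up, it is therefore (1) with $\ell=\max\{N-1,1\}$, which we call *DIGEST timing*. We call $\ell=0$ *immediate timing*. Only the configurations $(\eta,1,0)$ have no staleness.

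As in that algorithm, no gradient passes through a pulled representation. The resulting bias is known from subgraph sampling [15]. The appendix of [1] analyzes a variant that also uses stale backward messages, and we return to backward messages in Section 5.

**Assumption 1.** For fixed $\mu,\delta\in(0,1)$,

$$\mu I\preceq H\preceq I,\qquad \|Vw\|<\delta\|Aw\|\quad\text{for all }w\ne0.$$

Such instances are called *admissible*. Since $(1-\delta)\|Aw\|\le\|Uw\|\le(1+\delta)\|Aw\|$, the loss $\mathcal L$ is $\mu(1+\delta)^{-2}$-strongly convex and $(1-\delta)^{-2}$-smooth. Thus full-graph gradient descent converges on every admissible instance when $\eta\le(1-\delta)^2$. Also, $U^\top A$ is invertible, because $\langle Uw,Aw\rangle\ge(1-\delta)\|Aw\|^2$.

**Convergence rate.** Put

$$\alpha_c(h)=(1-\eta h)^N,\qquad \beta_c(h)=(1-\eta h)^{N-\ell},\qquad C=H^{-1}U^\top V.$$

For $0\le j\le N$, (1) gives $w_{kN+j}=(I-\eta H)^jw_{kN}-(I-(I-\eta H)^j)C\tilde w_k$. One period therefore multiplies the state $(w_{kN},\tilde w_k)$ by

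$$T_c=\begin{pmatrix}\alpha_c(H)&-(I-\alpha_c(H))C\\ \beta_c(H)&-(I-\beta_c(H))C\end{pmatrix}.$$

The *rate* $\rho_c$ is the spectral radius of $T_c$. Training *converges* if $\rho_c<1$ and *diverges* if $\rho_c>1$. A configuration is *safe* if every admissible instance converges. The *cut-free rate* $\underline\rho_c=(1-\eta\mu)^N$ is the worst rate when $V=0$.

**Challenges.** An instance is fixed before the configuration is chosen, and its dynamics are linear. It must nevertheless distinguish period $N$ from period $N+1$, even when $N$ is barely unsafe and Assumption 1 leaves almost no room for instability.

## 3 Proposed Construction

We arrange the weights in a ring with two kinds of stages. *Filters* cancel the circulating signal at chosen configurations. *Amplifiers* enlarge whatever the filters let through. The amplifiers use the familiar sensitivity of a long Jordan block to a corner entry [16], and the filters make that entry depend on the configuration.

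### 3.1 Response of a single weight

A configuration acts on a direction of curvature $h$ through the rational function

$$S_c(z,h)=\frac{z-1}{z}\left(1+\frac{\beta_c(h)}{z-\alpha_c(h)}\right). \tag{2}$$

**Lemma 1.** *Suppose $0\prec H\preceq I$ and $U^\top A$ is invertible. Then*

$$\det(zI-T_c)=z^d\,\det\big(zI-\alpha_c(H)\big)\,\det\big(I+(I-S_c(z,H))C\big). \tag{3}$$

*Moreover, $\limsup_t\|w_t\|^{N/t}\le\rho_c$, with equality for all $w_0$ outside a proper subspace.*

### 3.2 Ring design

Introduce a variable $\xi_h$ for each $h\in[\mu,1]$. For a real polynomial $p$ in finitely many of these variables, let $p[c](z)$ be the rational function obtained by substituting $\xi_h=S_c(z,h)$. A *stage* is one of the following polynomials.

- An *amplifier* is $\gamma\xi_h$, with $0<\gamma<\delta$.
- A *filter* is $\epsilon\xi_1^2p$, with $p\ne0$ and $\epsilon>0$ sufficiently small. How small depends only on $\delta$ and on bounds for the degree, number of terms and coefficients of $p$.

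**Lemma 2.** *Let $f$ be $\xi_\mu$ times a nonempty product of stages, and let $\tau\in\mathbb C$ satisfy $|\tau|<\delta$. There is an admissible instance $\mathrm{Ring}(f,\tau)$, continuous in $\tau$, with these properties for every configuration $c$.*

*(a) If $\tau f[c]\equiv0$, then $\rho_c=\underline\rho_c$.*

*(b) For $r>\underline\rho_c$, we have $\rho_c\ge r$ if and only if $\tau f[c](z)=1$ for some $|z|\ge r$.*

Suitable filters exist because two rational functions of $z$ always satisfy a polynomial relation, and here the relations identify the configuration.

**Lemma 3.** *Let $c\ne c'$ be configurations, at least one of which has staleness. There are $h_1,h_2\in(\mu,1)$ and a real polynomial $p(\xi_{h_1},\xi_{h_2})$ with $p[c]\equiv0$ and $p[c']\not\equiv0$. It has degree at most two in each variable, and its coefficients are bounded by an absolute constant.*

### 3.3 Realization on a graph

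**Lemma 4.** *Let $U,V$ be real matrices of the same size, with $m$ rows. Take any partitioned graph whose matrix $P$ is invertible and whose cut contains an induced matching of $m$ edges. Then some choice of features and training nodes produces the instance $(U,V)$. A sufficiently large square grid whose side is one less than a prime, cut down the middle, has these properties.*

All our instances can therefore be placed on a planar graph of maximum degree four, with two equal subgraphs and an arbitrarily small fraction of cut edges. The training nodes lie on the boundary between the subgraphs.

## 4 Theoretical Analyses

This section states the worst-case bound and then shows that the behavior it allows does occur. The proofs are in the appendix.

### 4.1 Worst-case rate and safe region

Define

$$R_c=\sup\big\{|z|:\ \delta\,|S_c(z,h)|>1\text{ for some }h\in[\mu,1]\big\},\qquad \delta_c=\Big(\max_{|z|=1,\ h\in[\mu,1]}|S_c(z,h)|\Big)^{-1}.$$

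**Theorem 1.** *For every configuration $c$, we have $\underline\rho_c<R_c<\infty$. Every admissible instance has $\rho_c<R_c$, and the supremum of $\rho_c$ over admissible instances is $R_c$. The configuration is safe if and only if $\delta\le\delta_c$, and*

$$\max\{\tfrac12,\ 1-\eta(N/2+\ell)\}\le\delta_c<1.$$

*For immediate timing,*

$$\delta_c=\frac{1+(1-\eta)^N}{2},\qquad R_c=\max\left\{\frac{\delta+(1-\eta\mu)^N}{1+\delta},\ \frac{\delta-(1-\eta)^N}{1-\delta}\right\}.$$

### 4.2 Prescribed rates on a finite grid

**Theorem 2.** *Let $\mathcal C$ be a finite set of configurations, at most one of which has no staleness. For each $c\in\mathcal C$, choose any $r_c\in[\underline\rho_c,R_c)$. Then a single admissible instance has*

$$\rho_c=r_c\qquad\text{for every }c\in\mathcal C.$$

*The instance can be chosen together with an initial point $w_0$ from which $\limsup_t\|w_t\|^{N/t}=r_c$ for every $c\in\mathcal C$, and from which*

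$$\|w_t\|\le2(1-\eta\mu)^t\|w_0\|\quad\text{for all }t,\qquad\text{whenever }r_c=\underline\rho_c.$$

Unsafe configurations have $R_c>1$. Hence every pattern of convergence and divergence occurs on the unsafe part of such a grid. A sweep can find divergence at all of these configurations but one, while the last converges at the cut-free rate.

The theorem also applies when $\delta\le\frac12$, where every configuration is safe. Even there, the rate can take any profile within the stated range.

### 4.3 Sets of convergent periods

Fix $\eta$ and either timing, and index configurations by $N$. Since $\alpha_N(h)\le(1-\eta\mu)^N\to0$, the functions $S_N$ converge uniformly on $|z|\ge1$, $h\in[\mu,1]$, to

$$S_\infty(z,h)=\begin{cases}(1-z^{-1})\big(1+(1-\eta h)z^{-1}\big)&\text{for DIGEST timing},\\ 1-z^{-1}&\text{for immediate timing}.\end{cases}$$

Thus $\delta_N$ converges to the corresponding value $\delta_\infty$. For immediate timing, $\delta_\infty=\frac12$. For DIGEST timing, evaluation at $z=i$ gives $\frac12\le\delta_\infty\le(2+2(1-\eta\mu)^2)^{-1/2}$. So if $\delta>\frac12$ and $\eta$ is small, only finitely many periods are safe.

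**Theorem 3.** *Fix $\eta,\mu,\delta\in(0,1)$ and either DIGEST timing or immediate timing. Assume $\delta\ne\delta_\infty$.*

*(a) A set $\mathcal S$ of positive integers equals $\{N:\rho_N<1\}$ for some admissible instance if and only if it contains every safe period and is finite or cofinite. The instance can be chosen to diverge at every period outside $\mathcal S$.*

*(b) Suppose $\eta$ is rational. For $n\ge2$, let $\mathcal B\subseteq\{1,\dots,n\}$ be any set of unsafe periods. Some admissible instance with $\mathcal O(n^3\log n)$ weights diverges on $\mathcal B$ and converges on $\{1,\dots,n\}\setminus\mathcal B$. The implied constant depends only on $\eta,\mu,\delta$.*

No guarantee for this class can therefore reach an unsafe period, even under the additional hypothesis that training converges at every other period.

## 5 Examples

The following examples are verified analytically.

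**One bad period.** Take immediate timing, $\eta=0.01$ and $\delta=0.9$, so full-graph gradient descent always converges. By Theorem 1, a period is safe exactly when $0.99^N\ge0.8$, that is, when $N\le22$. By Theorem 3, one instance converges at every period except $23$. Another converges exactly on $\{1,\dots,22\}\cup\{1000\}$.

**Two weights.** Non-monotone behavior already occurs with two weights if the restriction $\delta<1$ is dropped. Take DIGEST timing, $\eta=0.002$, and

$$U=\mathrm{diag}(2^{-1/2},1),\qquad C=5\begin{pmatrix}-1&1\\-1&1\end{pmatrix},\qquad V=UC.$$

Here $A$ is invertible and $\eta\|A\|^2<\frac14$, so full-graph gradient descent converges. Put $a_1=0.999$, $a_2=0.998$ and $\sigma(t)=5(a_1^t-a_2^t)$. The function $\sigma$ is nonnegative and unimodal for $t\ge0$. By (3), the nonzero eigenvalues of $T_N$ are the nonzero roots of

$$\chi(z)=z(z-a_1^N)(z-a_2^N)\big(1+5S_N(z,\tfrac12)-5S_N(z,1)\big),$$

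which is a monic cubic.

- For $N=1$, we have $\chi(z)=z(z-a_1)(z-a_2)+0.005(z-1)$. Its signs at $0,\frac12,a_1,1$ alternate, so all roots lie in $(0,1)$ and training **converges**.
- For $500\le N\le1000$, we have $|\chi(0)|=a_1a_2\,\sigma(N-1)>1$, since $\sigma(499)$ and $\sigma(999)$ both exceed $1.16$. Training **diverges**.
- For $N\ge2400$, the last factor of $\chi$ is $1+(1-z^{-1})\sum_{k\ge0}\sigma(kN+1)z^{-k-1}$. The sequence $\sigma(kN+1)$ is unimodal and at most $5e^{-2.4}<\frac12$, so the nonconstant coefficients have absolute sum below one. There is no root with $|z|\ge1$, and training **converges**.

**Backward messages.** With immediate timing, suppose each synchronization also delivers the missing gradient term $V^\top A\tilde w_k$. The update becomes $w_{t+1}=w_t-\eta\,(H(w_t-\tilde w_k)+A^\top A\tilde w_k)$, so

$$\tilde w_{k+1}=(I-\Phi_NA^\top A)\tilde w_k,\qquad \Phi_N=\eta\sum_{j<N}(I-\eta H)^j.$$

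For an admissible instance, this converges exactly when $A\Phi_NA^\top\prec2I$. Since $\Phi_N$ increases with $N$, the convergent periods form an initial segment. With this timing, the irregular sets of Theorem 3 are thus caused by the missing backward messages.

**No staleness.** For $(\eta,1,0)$, the iteration matrix is $I-\eta U^\top A$. Convergence at one learning rate then implies convergence at all smaller ones. The restriction on $\mathcal C$ in Theorem 2 therefore cannot be dropped.

## 6 Conclusion

For the linear GCNs studied here, periodic synchronization has an exact safe region. Outside it, finitely many settings with staleness can succeed or fail in any combination, and the convergent periods can form any finite or cofinite set allowed by Theorem 3.

These are worst-case statements about constant-step gradient descent in exact arithmetic. The rings rely on cancellation, and from other initial points a convergent run may have a large transient. We do not claim that such instances are typical, and we do not treat adaptive optimizers or asynchronous training.

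## A Appendix: Theoretical Proof

**Preliminaries.** We omit the subscript $c$ when it is clear. With $b=\beta-\alpha$, we have $0<\alpha<1$, $0\le b<1$ and $b\le\eta\ell$. Equation (2) gives

$$S(z,h)=\frac{(z-1)(z+b)}{z(z-\alpha)},\qquad 1-S(z,h)=\frac1z\left(1-\beta+\frac{\beta(1-\alpha)}{z-\alpha}\right). \tag{4}$$

Thus $S$ has a pole at $\alpha$, vanishes at $1$, tends to $1$ at infinity, and has no zeros in $|z|>1$. The second identity gives $|1-S|\le1$, and hence $|S|\le2$, on $|z|\ge1$.

A direct sum of admissible instances is admissible, and its rate at each configuration is the maximum of the rates of the summands.

### A.1 Proof of Lemma 1

The Schur complement of the upper left block of $zI-T$ is

$$zI+\Big(I-\beta(H)+\beta(H)(zI-\alpha(H))^{-1}(I-\alpha(H))\Big)C.$$

By (4), this is $z\,(I+(I-S(z,H))C)$, which proves (3).

Each iterate within a period is a fixed linear function of the state at the start of that period. Hence $\limsup_t\|w_t\|^{N/t}\le\rho$.

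For equality, assume $\rho>0$, and let $(u^\top,v^\top)$ be a left eigenvector of $T$ whose eigenvalue $z$ has modulus $\rho$. If $v=-u$, the eigenvector equations read

$$u^\top(\alpha(H)-\beta(H))=zu^\top,\qquad u^\top(\alpha(H)-\beta(H))C=-zu^\top.$$

They give $u^\top(I+C)=0$, which is impossible because $I+C=H^{-1}U^\top A$ is invertible. So $u+v\ne0$. Since

$$u^\top w_{kN}+v^\top\tilde w_k=z^k(u+v)^\top w_0,$$

equality holds whenever $(u+v)^\top w_0\ne0$. ∎

### A.2 Proof of Lemma 2

We build an auxiliary weighted directed graph whose vertices are coordinates of $w$. Each vertex carries a curvature. Start with a vertex $o$ of curvature $\mu$ and an arc of weight $\tau$ to the entry vertex of the first stage. Each stage feeds the entry vertex of the next, and the last stage feeds $o$.

An amplifier $\gamma\xi_h$ is one vertex of curvature $h$ with an outgoing arc of weight $\gamma$.

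For a filter $\epsilon\xi_1^2p$, write $\xi_1p=\sum_{j=1}^J\kappa_jM_j$, where $M_j$ is a monomial of degree $k_j\ge1$. The entry vertex has curvature $1$. For each $j$, take a directed path on $k_j$ vertices whose curvatures are those of the factors of $M_j$. Use the following weights.

- The arc from the entry vertex to the start of path $j$ has weight $\epsilon\kappa_j\sqrt J\,(\delta/2)^{-k_j}$.
- Each arc within a path has weight $\delta/2$.
- The outgoing arc at the end of each path has weight $\delta/(2\sqrt J)$.

The product of the weights along route $j$ is $\epsilon\kappa_j$. Choose $\epsilon$ so that the weights leaving the entry vertex have Euclidean norm below $\delta$.

Let $E_{ij}$ be the weight of the arc from $j$ to $i$. After separate permutations of rows and columns, $E$ is block diagonal. Its blocks are single arcs, columns of arcs leaving a filter's entry vertex, and rows of arcs leaving a filter's paths. Each has norm below $\delta$, so $\|E\|<\delta<1$.

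Let $H$ be the diagonal matrix of curvatures, and set

$$U=H^{1/2},\qquad V=E(I-E)^{-1}U.$$

Then $A=(I-E)^{-1}U$ is invertible and $V=EA$, so Assumption 1 holds. We regard these complex matrices as real matrices of twice the dimension. This preserves norms and, since $U$ is real and diagonal, the iteration (1). It also preserves the spectral radius of $T_c$, so we may compute over $\mathbb C$.

Write $S=S_c(z,H)$. We have $C=U^{-1}E(I-E)^{-1}U$, and $U$ commutes with $S$. Therefore

$$\det\big(I+(I-S)C\big)=\frac{\det(I-SE)}{\det(I-E)}.$$

Every directed cycle passes through $o$, so no two cycles are disjoint. Expanding the determinant gives $\det(I-SE)=1-\tau f[c](z)$. By (3), the characteristic polynomial of $T_c$ is a nonzero constant times

$$\big(1-\tau f[c](z)\big)\prod_i z\big(z-\alpha_c(H_{ii})\big).$$

The largest of the numbers $\alpha_c(H_{ii})$ is $\underline\rho_c$, attained at $o$. Both claims follow. ∎

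### A.3 Proof of Lemma 3

**An invariant of the configuration.** With $a_i=1-\eta h_i$, define

$$\Lambda_c(h_1,h_2)=S_c(\alpha_c(h_1),h_2)=\frac{a_1^N-1}{a_1^N}\left(1+\frac{a_2^{N-\ell}}{a_1^N-a_2^N}\right).$$

Regard it as a rational function of $h_1$ for generic $h_2$. Any poles arising from $a_1^N=a_2^N$ move with $h_2$.

If $\ell\ge1$, then $\Lambda_c\sim(a_2^{-\ell}-1)a_1^{-N}$ as $a_1\to0$. There is thus exactly one pole that does not move. Its position, order and leading coefficient determine $\eta$, $N$ and $\ell$.

If $\ell=0$, there is no such pole, and $1-1/\Lambda_c=(a_2^N-1)/(a_1^N-1)$. This determines the polynomial $(1-\eta h)^N-1$ up to a constant factor. Its degree is $N$. The ratio of its quadratic and linear coefficients is $-(N-1)\eta/2$, which determines $\eta$ if $N\ge2$.

Hence $\Lambda_c\not\equiv\Lambda_{c'}$. Choose distinct $h_1,h_2\in(\mu,1)$ at which their values differ.

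**The polynomial.** Write $S_c(z,h_i)=F_i(z)/G_i(z)$ in lowest terms, with $F_i,G_i$ monic. By (4), they have degree $k=1$ if $\ell=0$, and $k=2$ otherwise. Let

$$p(x,y)=\mathrm{Res}_z\big(xG_1-F_1,\ yG_2-F_2\big)$$

be the Sylvester resultant for formal degrees $k,k$. It has degree at most $k$ in each variable, and its coefficients are bounded because $\alpha,b\in[0,1]$. On substituting $x=S_c(z_0,h_1)$ and $y=S_c(z_0,h_2)$, the two polynomials share the root $z_0$. Hence $p[c]\equiv0$.

The coefficient of $x^k$ in $p$ is

$$\prod_{G_1(\zeta)=0}\big(yG_2(\zeta)-F_2(\zeta)\big)=K\,\big(y-\Lambda_c(h_1,h_2)\big),\qquad K\ne0.$$

Indeed, the root $\zeta=\alpha_c(h_1)$ contributes $G_2(\zeta)(y-\Lambda_c)$, with $G_2(\zeta)\neq0$. When $k=2$, the root $\zeta=0$ contributes $b(h_2)>0$.

Now substitute the functions of $c'$ and let $z\to\alpha_{c'}(h_1)$. Then $x\to\infty$ and $y\to\Lambda_{c'}(h_1,h_2)$, so $p/x^k$ has a nonzero limit. Hence $p[c']\not\equiv0$. ∎

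### A.4 Proof of Lemma 4

Let $v_iv_i'$ be the matching edges, and take the $v_i$ as training nodes. Define a matrix $Z$ by

$$Z_{v_i}=\frac{U_i}{\sqrt{\omega_{v_i}}\,P_{v_iv_i}},\qquad Z_{v_i'}=\frac{V_i}{\sqrt{\omega_{v_i}}\,P_{v_iv_i'}},$$

with all other rows zero, and put $X=P^{-1}Z$. The matching is induced, so $v_i$ is adjacent to no endpoint of another matching edge. The rows defined in Section 2 are therefore $U_i$ and $V_i$.

For the grid of side $s-1$, with $s\ge7$ prime, the adjacency matrix plus the identity has eigenvalues

$$1+2\cos(\pi i/s)+2\cos(\pi j/s),\qquad 1\le i,j<s.$$

Each is an integer combination of at most five $s$-th roots of unity, in which the root $1$ has coefficient one. Any $s-1$ of these roots are linearly independent over $\mathbb Q$. So no eigenvalue is zero, and $P$ is invertible. Alternate edges of the middle cut form an induced matching of size $(s-1)/2$. ∎

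### A.5 Proof of Theorem 1

The set of $z$ in the definition of $R_c$ is open. It contains a punctured neighborhood of the pole $\alpha_c(\mu)=\underline\rho_c$. It is bounded, because $S_c\to1$ uniformly in $h$ as $z\to\infty$ and $\delta<1$. Hence $\underline\rho_c<R_c<\infty$.

Let $z$ be an eigenvalue of $T_c$ with $|z|>\underline\rho_c$. By (3), some complex $y\ne0$ satisfies $y=-(I-S_c(z,H))Cy$. The matrix $Q=UH^{-1/2}$ has orthonormal columns, and

$$Ay=Uy+Vy=\big[(I-QQ^\top)+Q\,S_c(z,H)\,Q^\top\big]Vy.$$

The bracket is an orthogonal direct sum, and Assumption 1 extends to complex vectors. Thus

$$\|Ay\|<\delta\,\max\Big\{1,\ \max_{h\in[\mu,1]}|S_c(z,h)|\Big\}\,\|Ay\|.$$

Since $\delta<1$, we get $\delta|S_c(z,h)|>1$ for some $h$. By openness, $|z|<R_c$. So $\rho_c<R_c$.

Theorem 2 with $\mathcal C=\{c\}$ shows that the supremum is $R_c$. Its proof below does not use the present theorem. Consequently, $c$ is safe exactly when $R_c\le1$.

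If $\delta\le\delta_c$, the maximum principle on $|z|\ge1$, including infinity, gives $R_c\le1$. If $\delta>\delta_c$, the open set defining $R_c$ meets the unit circle, so $R_c>1$.

The bound $|S|\le2$ gives $\delta_c\ge\frac12$. Since $S$ is nonconstant and equals $1$ at infinity, $\delta_c<1$. On the unit circle, $|z-1|/|z-\alpha|\le2/(1+\alpha)$, with equality at $z=-1$. Hence

$$\frac1{|S|}\ge\frac{1+\alpha}{2(1+b)}\ge\frac{1+\alpha}2-b\ge1-\frac{\eta N}2-\eta\ell.$$

For $\ell=0$ we have $b=0$, and the first inequality is an equality at $z=-1$. This gives the formula for $\delta_c$. In this case $\delta|S|>1$ describes, apart from the pole, the open disc whose diameter is the real interval

$$\left[\frac{\alpha-\delta}{1-\delta},\ \frac{\alpha+\delta}{1+\delta}\right].$$

Maximizing the modulus over these discs gives the formula for $R_c$. ∎

### A.6 Proof of Theorem 2

**One ring for each configuration.** Fix $c\in\mathcal C$. For every other $c'\in\mathcal C$, Lemma 3 supplies a filter that vanishes identically at $c'$ but not at $c$. Let $g$ be the product of these filters. Then $g[c]\not\equiv0$, while $g[c']\equiv0$ for all other $c'\in\mathcal C$.

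Since $r_c<R_c$, there are $h\in[\mu,1]$ and $\gamma\in(0,\delta)$ such that $\gamma|S_c(z,h)|>1$ on a nonempty open subset of $|z|>r_c$. Choose $z_1$ in this subset with $(\xi_\mu g)[c](z_1)\ne0$. Put

$$f=\xi_\mu\,g\,(\gamma\xi_h)^m,\qquad \tau_m=1/f[c](z_1),$$

with the filters placed before the amplifiers. Then $\tau_m\to0$ as $m\to\infty$. Take $m\ge1$ large enough that $|\tau_m|<\delta$.

By Lemma 2, the rate at $c$ of $\mathrm{Ring}(f,\tau)$ is $\underline\rho_c\le r_c$ for $\tau=0$. It is at least $|z_1|>r_c$ for $\tau=\tau_m$. By continuity, it equals $r_c$ for some $\tau$ on the segment between them. If $r_c=\underline\rho_c$, choose $\tau=0$.

At every other $c'\in\mathcal C$, this ring has rate $\underline\rho_{c'}\le r_{c'}$. The direct sum of the rings, over $c\in\mathcal C$, therefore has all the prescribed rates.

**The initial point.** In each ring, let $w_0$ be $1$ at $o$ and $0$ elsewhere. Run the ring with any $c'\in\mathcal C$, and write $S$ for $S_{c'}(z,H)$. The recurrence defined by $T_{c'}$, with $\tilde w_0=w_0$, shows that $\hat y=\sum_k\tilde w_kz^{-k}$ satisfies

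$$\hat y=\frac z{z-1}Sw_0-(I-S)C\hat y.$$

Put $x_k=A\tilde w_k$ and $\hat x=A\hat y$. Since $UC=V=EA$,

$$\hat x=S\Big(E\hat x+\frac z{z-1}Uw_0\Big),\qquad\text{and hence}\qquad \hat x_o=\frac{z}{z-1}\cdot\frac{\sqrt\mu\,S_{c'}(z,\mu)}{1-\tau f[c'](z)}. \tag{5}$$

Suppose $r_{c'}>\underline\rho_{c'}$. In the ring built for $c'$, the function $1-\tau f[c']$ has a zero of modulus $r_{c'}$. There $S_{c'}(z,\mu)\ne0$, because it is a factor of $f[c']$ and the other factors are finite. So $\hat x_o$ has a pole of that modulus. Together with Lemma 1, this gives $\limsup_t\|w_t\|^{N/t}=r_{c'}$.

Suppose instead that $r_{c'}=\underline\rho_{c'}$. Then $\tau g[c']\equiv0$ in every ring. By (5), the input $(E\hat x)_i$ is zero at $o$ and at all amplifier vertices.

At a filter vertex, the input is $\tau$ times a rational function that is independent of $m$ and bounded at infinity. All filter curvatures exceed $\mu$. This function therefore has at most a simple pole at $\underline\rho_{c'}$, and its other poles have smaller modulus. Thus $|(Ex_k)_i|\le K|\tau|\,\underline\rho_{c'}^{\,k}$, with $K$ independent of $m$. In coordinates, (1) reads

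$$w_{t+1,i}=(1-\eta H_{ii})w_{t,i}-\eta\sqrt{H_{ii}}\,(Ex_{\lfloor t/N\rfloor})_i.$$

It follows that $w_{t,o}=(1-\eta\mu)^t$, that the amplifier coordinates stay zero, and that the filter coordinates have total norm at most $K'|\tau|(1-\eta\mu)^t$. The constant $K'$ is also independent of $m$. Choosing $m$ in each ring so large that $K'|\tau_m|\le1$ for all such $c'$ proves the last assertion. ∎

### A.7 Proof of Theorem 3

**Necessity in (a).** The safe periods belong to $\mathcal S$ by definition. For $N\ge2$, each entry of $T_N$ is a finite sum $\sum_j\kappa_j\lambda_j^N$ with real coefficients and positive bases. The same holds for any real polynomial in these entries. Such a sum is either identically zero or eventually has the sign of its dominant term.

By the Schur–Cohn criterion, whether a real matrix has spectral radius below one is determined by the signs of finitely many polynomials in its entries. The condition $\rho_N<1$ is therefore eventually always true or eventually always false.

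**Separating a period from the limit.** Define $p[\infty]$ by substituting $S_\infty$. Fix three distinct curvatures. The three functions $S_\infty(\cdot,h_i)$ span a space of dimension at most two, so some nonzero real linear form $p$ has $p[\infty]\equiv0$. For finite $N$, each $S_N(\cdot,h_i)$ has a pole at which the other two are finite. Hence $p[N]\not\equiv0$.

We also need the reverse separation. The substitutions at $N$ and at $\infty$ are homomorphisms from the real polynomial ring in these three variables to $\mathbb R(z)$. Their kernels are prime ideals whose quotients have dimension one, so neither properly contains the other. We have just shown that they differ. Hence some polynomial vanishes identically at $N$ but not at $\infty$.

**Exactly one divergent period.** Let $N_0$ be unsafe. Choose $h$ and $\gamma<\delta$ with $\gamma|S_{N_0}(z,h)|>1$ on a nonempty open subset of $|z|>1$. With the linear form $p$ above, take the product of stages

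$$q=\epsilon\xi_1^2p\,(\gamma\xi_h)^m.$$

For large enough $m$, we have $|q[N_0]|>1$ on a nonempty open set $\Omega\subset\{|z|>1\}$. Fix this $m$. Since $q[\infty]\equiv0$, uniform convergence gives $n\ge N_0$ such that $|q[N]|\le1$ on $|z|\ge1$ for all $N>n$.

By Lemma 3, some product of filters $g$ vanishes identically at every period up to $n$ other than $N_0$, and has $g[N_0]\not\equiv0$. Since $|S_N|\le2$, there is a constant $\Gamma$ with $|(\xi_\mu g)[N]|\le\Gamma$ on $|z|\ge1$, for all $N$. Choose $z_1\in\Omega$ with $g[N_0](z_1)\ne0$, and put

$$f=\xi_\mu\,g\,q^k,\qquad \tau=1/f[N_0](z_1).$$

For large $k$, we have $|\tau|<\min\{\delta,1/\Gamma\}$. Apply Lemma 2 to $\mathrm{Ring}(f,\tau)$.

- At $N_0$, the rate is at least $|z_1|>1$.
- At every other $N\le n$, we have $f[N]\equiv0$, so training converges.
- At every $N>n$, we have $|\tau f[N]|<1$ on $|z|\ge1$, so training converges.

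**Sufficiency in (a).** If $\mathcal S$ is cofinite, take the direct sum of these instances over $N_0\notin\mathcal S$. If there is no such $N_0$, take $U=1$ and $V=0$.

If $\mathcal S$ is finite, all large periods are unsafe. Hence $\delta\ge\delta_\infty$, and by hypothesis $\delta>\delta_\infty$. Using the reverse separation, take a product of filters $g$ with $g[N]\equiv0$ for $N\in\mathcal S$ and $g[\infty]\not\equiv0$. Choose $h$, $\gamma<\delta$ and $|z_1|>1$ such that $\gamma|S_\infty(z_1,h)|>1$ and $g[\infty](z_1)\ne0$. Put

$$f=\xi_\mu\,g\,(\gamma\xi_h)^m,\qquad \tau=1/f[\infty](z_1),$$

with $m\ge1$ large enough that $|\tau|<\delta$.

This ring converges on $\mathcal S$. The function $1-\tau f[\infty]$ vanishes at $z_1$ and equals $1$ at $z=1$. By Hurwitz's theorem, $1-\tau f[N]$ has a zero in $|z|>1$ for all large $N$, so the ring diverges at all large periods. For each of the finitely many remaining periods outside $\mathcal S$, add a direct summand that diverges only at that period.

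**Proof of (b).** We use one ring for each $N\in\mathcal B$, as in A.6, and bound its size. The case $\mathcal B=\emptyset$ is trivial. All constants below depend only on $\eta,\mu,\delta$.

There is a constant $\theta>0$ with the following property. For each unsafe $N$, there are $h$, $\gamma<\delta$ and a disc of radius $\theta$ in $1+\theta\le|z|\le2$ on which $\gamma|S_N(z,h)|\ge1+\theta$. Each unsafe period admits some such $\theta$. If infinitely many periods are unsafe, then $\delta>\delta_\infty$, and one choice made for $S_\infty$ serves all large $N$.

For each $N'\le n$ other than $N$, apply Lemma 3 to obtain $p$ with $p[N']\equiv0$ and $p[N]\not\equiv0$. The only condition on $h_1,h_2\in(\mu,1)$ is that they avoid the zeros of a nonzero polynomial of degree $\mathcal O(n)$. Such a polynomial cannot vanish on a square grid with more points per side than its degree. We may therefore take $h_1,h_2$ rational, with denominators $\mathcal O(n)$. The resulting filter has $\mathcal O(1)$ vertices, and its $\epsilon$ can be a constant.

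Each function $p[N]$ has bounded degree in $z$, so these $n-1$ functions have $\mathcal O(n)$ zeros in total. Choose $z_1$ in the disc, avoiding these zeros, with rational real and imaginary parts of denominator $\mathcal O(n)$.

Each value $p[N](z_1)$ comes from a bounded number of arithmetic operations on $z_1$ and on powers $(1-\eta h_i)^j$ with $j\le n$. It is therefore a nonzero Gaussian rational with $\mathcal O(n\log n)$ bits, and its modulus is at least $e^{-\mathcal O(n\log n)}$. By (4), $|S_N(z_1,1)|$ and $|S_N(z_1,\mu)|$ are bounded below by a positive constant. The product $g$ of the filters thus satisfies

$$|(\xi_\mu g)[N](z_1)|\ge e^{-\mathcal O(n^2\log n)}.$$

Consequently, $m=\mathcal O(n^2\log n)$ amplifiers suffice to make $|\tau_m|<\delta$. The instance $\mathrm{Ring}(f,\tau_m)$ has $\mathcal O(n^2\log n)$ weights, diverges at $N$, and converges at every other period up to $n$. The direct sum of at most $n$ such rings has $\mathcal O(n^3\log n)$ weights. ∎
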